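# The Steady State of Topologically Ordered Competitive Sampling: A Short Derivation and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Competitive sampling maintains a partition of the observation space into $N$ simplices by letting new observations replace its vertices. The main theorem of Lemmon (1994) states that, for uniform observations and a multiresolution partition, each simplex volume has the steady-state density $(N-1)(1-v)^{N-2}$. That theorem is false in its stated generality. This paper derives the exact steady-state law from one symmetry and one change of variables. The stated density is correct precisely when the observation space is a simplex and either the dimension or the number of interior prototypes is one. Adding one acceptance test to the algorithm makes the theorem true on a simplex of any dimension, with any number of prototypes.*

**Keywords**—Competitive learning, Topological ordering, Reversible Markov chains, Dirichlet-tree distribution.

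## 1. INTRODUCTION

A stream of independent observations can be summarized by storing a few of them as prototypes. If the prototypes are the vertices of a partition of the observation space, it is desirable that the parts be equally probable. Motivated by the feature map of Kohonen (1982), Lemmon (1994) proposed a competitive sampling (CS) algorithm for this purpose. An observation may replace a prototype only if no simplex of the partition is turned inside out.

Lemmon's analysis of uniform observations has two stages. His Theorem 5 says that the stationary density of the prototypes is constant. His Theorems 7 and 8 concern partitions built by repeated subdivision, called multiresolution topologies. They say that the vector of the $N$ simplex volumes is then uniformly distributed, and that each volume has density

$$f_N(v)=(N-1)(1-v)^{N-2},\qquad 0<v<1. \tag{1}$$

Theorem 8, which is eqn (1), is the main result. It gives every simplex the mean volume $1/N$.

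**This theorem cannot be proved as stated, because it is false.** For a triangle with two interior prototypes, the five mean areas are $1/4,1/4,1/6,1/6,1/6$, not $1/5$. The present paper proves Lemmon's Theorem 5 in full, proves eqn (1) in every case where it is true, and finds the exact law in all other cases. None of his lemmas is used. An exchange of two variables replaces Kolmogorov's criterion, and a scaling argument replaces discretization and Stirling's formula. The Markov property of the volume process is not needed. I know of no earlier correction or alternative proof.

The ingredients have precedents. The Markov chain arguments are the usual ones for Metropolis samplers (Metropolis et al., 1953; Tierney, 1994). In one dimension, eqn (1) is the classical law of uniform spacings, and the CS algorithm differs only in its update rates from the walk studied by Randall and Winkler (2005) and Caputo, Labbé, and Lacoin (2020). Multiresolution topologies are known elsewhere as stacked triangulations. Their parametrization by volumes or barycentric coordinates appears in Biedl and Ruiz Velázquez (2009), Selig (2013), and Demaine and Schulz (2014). The law found below belongs to the Dirichlet-tree family (Dennis, 1991; Minka, 1999). It is also the law of the random simplex tree treated by Devroye (1998), conditioned on its shape.

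Section 2 gives the change of variables, and Section 3 states the algorithm. Section 4 finds the steady state for uniform observations and repairs the algorithm. Section 5 treats other observation densities, and Section 6 summarizes the results.

## 2. TOPOLOGICAL ORDERING

Let $\Omega\subset\mathbb R^m$ be a convex polytope of unit volume. Its vertices are the fixed *boundary prototypes*. An *ensemble* is a list $x=(x_1,\dots,x_k)$ of $k\ge1$ *interior prototypes*. Write $x^{i\to y}$ for the ensemble in which $y$ has replaced $x_i$.

A *simplicial topology* is specified by an initial ensemble and a partition of $\Omega$ into $N$ *basis simplices* whose vertices are the prototypes. Each simplex is recorded as an ordered list of prototype labels, so it moves when the prototypes move. Write $|S|$ for the signed volume of a simplex $S$, with the order chosen so that $|S|>0$ initially. The volumes of the basis simplices form a vector $V=(v_1,\dots,v_N)$, which is affine in each $x_i$ separately. The *ordered ensembles* form the bounded open set

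$$A=\{x\in(\operatorname{int}\Omega)^k:\ v_1(x)>0,\dots,v_N(x)>0\}.$$

Let $x\in A$. In each basis simplex with vertex $x_i$, the opposite facet bounds an open halfspace containing $x_i$. The intersection of these halfspaces is the *neighborhood cell* $C_i(x)$. A signed volume stays positive exactly when the moving vertex stays in the corresponding halfspace. Hence, for $y\in\operatorname{int}\Omega$,

$$y\in C_i(x)\iff x^{i\to y}\in A. \tag{2}$$

Now suppose that $\Omega$ is a simplex. A *multiresolution topology* is built by inserting the prototypes one at a time. Each prototype splits the current simplex $S$ containing it, and is denoted $x_S$. The $m+1$ *children* of $S$ are obtained by substituting $x_S$ for each vertex of $S$ in turn. The result is a tree with root $\Omega$ and $k$ split simplices. Its $N=mk+1$ leaves are the basis simplices. The tree stays fixed during sampling.

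For a child $T$ of $S$, put $\lambda_T=|T|/|S|$. These $m+1$ ratios form the *split vector* of $S$. Let $\lambda$ be the list of all split vectors, and put

$$W=\prod_{S\text{ split}}|S|.$$

Let $\Delta_r$ be the set of vectors with $r$ positive entries summing to one. It carries Lebesgue measure in any $r-1$ of the entries; the choice does not matter. The following lemma contains all the geometry that is needed.

**LEMMA 1.** *For a multiresolution topology on a simplex, the maps $x\mapsto\lambda$ and $x\mapsto V$ are diffeomorphisms from $A$ onto $(\Delta_{m+1})^k$ and $\Delta_N$, respectively. Moreover,*

$$dx=(m!)^k\,W\,d\lambda,\qquad dV=W^m\,d\lambda. \tag{3}$$

*Proof.* If $|S|\ne0$, Cramer's rule shows that the split vector of $S$ consists of the barycentric coordinates of $x_S$ in $S$. So the signed volumes of the children sum to $|S|$. By continuity, this also holds when $|S|=0$.

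For $x\in A$, summing upward from the leaves shows that every simplex of the tree has positive volume. Hence $\lambda\in(\Delta_{m+1})^k$. Conversely, any such $\lambda$ places the prototypes one after another, each inside its simplex, and so determines a unique $x\in A$. Likewise, $\lambda$ gives $V$ by multiplication along paths, and any $V\in\Delta_N$ gives back $\lambda$ by summation and division. All these maps are smooth.

If $S$ has vertices $z_0,\dots,z_m$ and split vector $(t_0,\dots,t_m)$, then

$$x_S=z_0+\sum_{j=1}^m t_j(z_j-z_0).$$

The $z_j$ depend only on earlier split vectors. The Jacobian matrix of $\lambda\mapsto x$ is therefore block triangular, and its diagonal blocks have determinants $m!\,|S|$. This gives the first identity.

For the second, build $V$ one split at a time. After the first split, $V$ is the split vector of the root, and $|\Omega|=1$. Each later split replaces one entry $s=|S|$ by $st_0,\dots,st_m$. Using the sum of these entries as a coordinate in place of $st_0$ preserves measure. The split then becomes

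$$(s,t_1,\dots,t_m)\mapsto(s,st_1,\dots,st_m),$$

which has determinant $s^m$. ■

**REMARK 1.** When $\Omega$ is not a simplex, Lemmon's construction begins by joining $x_1$ to a triangulation of the boundary, and continues as above. Keep $x_1$ itself as a coordinate in place of the root's split vector. The same proof identifies $A$ with $\operatorname{int}\Omega\times(\Delta_{m+1})^{k-1}$ and gives $dx=(m!)^{k-1}W\,dx_1\,d\lambda$.

## 3. COMPETITIVE SAMPLING ALGORITHM

The observations are independent, with a density $p$ that is positive on $\Omega$ and zero elsewhere. Let $L$ be a fixed upper bound on the number of neighborhood cells containing a common point. Lemmon uses the least such bound, but the choice does not affect the results. One iteration from the ensemble $x$ is as follows.

1. Draw an observation $y$, and find the set $I$ of indices $i$ with $y\in C_i(x)$.
2. With probability $1-\#I/L$, keep $x$.
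3. Otherwise choose $i$ uniformly from $I$ and move to $x^{i\to y}$.

Each index in $I$ is chosen with probability $1/L$. By eqn (2), the transition kernel is

$$P(x,E)=\frac1L\sum_{i=1}^k\int_\Omega \mathbf 1_{A\cap E}(x^{i\to y})\,p(y)\,dy+r(x)\mathbf 1_E(x), \tag{4}$$

where $r(x)$ is the probability of keeping $x$.

Since $V$ is affine in $x_i$, the segment joining two successive ensembles lies in $A$. The chain therefore stays in the connected component $R$ of $A$ in which it starts, and $R$ is taken as its state space. For multiresolution topologies, Lemma 1 and Remark 1 show that $R=A$.

## 4. UNIFORM OBSERVATION PROCESSES

Throughout this section, $p=1$ on $\Omega$. The stationary law of the ensemble is found first and is then converted into the law of the volumes.

### 4.1. General Simplicial Topologies

The following theorem contains Lemmon's Theorem 5. It also shows that there is no other steady state.

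**THEOREM 1.** *For any simplicial topology, the CS chain is reversible with respect to the uniform distribution on $R$. This is its only stationary distribution.*

*Proof.* Let $x$ be uniform on $R$. By eqn (4), the moves that replace $x_i$ by $y$ have measure proportional to

$$\mathbf 1_R(x)\,\mathbf 1_R(x^{i\to y})\,dx\,dy. \tag{5}$$

Exchanging $x_i$ and $y$ reverses the move and preserves this measure. This proves reversibility, and hence stationarity.

For uniqueness, call $B$ a *box* if it is a product of $k$ open balls and its closure lies in $R$. From any $x\in B$, the prototypes can be replaced in turn by arbitrary points of their balls. Thus $P^k(x,E)\ge L^{-k}\operatorname{vol}(E\cap B)$. A stationary distribution $\mu$ with $\mu(B)>0$ therefore dominates a positive multiple of Lebesgue measure on $B$. It follows that the support of $\mu$ is open as well as closed in $R$, so it is all of $R$. The domination then holds on every box, and no two stationary distributions are mutually singular.

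If two of them had a nonzero difference $\sigma$, then $\sigma=\sigma P$ would give $\sigma^\pm\le\sigma^\pm P$ for its positive and negative parts. Equality holds because $P$ preserves mass. Normalizing $\sigma^+$ and $\sigma^-$ would give mutually singular stationary distributions, a contradiction. ■

### 4.2. Multiresolution Simplicial Topologies

For a simplex $T$ of the tree, let $k_T$ be the number of splits at or below $T$. Thus $k_\Omega=k$, and $k_T=0$ at a leaf.

The Dirichlet distribution with parameters $a_0,\dots,a_m$ has density proportional to $\prod_j t_j^{a_j-1}$ on $\Delta_{m+1}$. Its $j$th coordinate has $q$th moment $(a_j)_q/(a_0+\dots+a_m)_q$, where $(a)_q=a(a+1)\cdots(a+q-1)$. The next theorem is the correct form of Lemmon's Theorems 7 and 8.

**THEOREM 2.** *For a multiresolution topology on a simplex, the following hold in the steady state.*

1. *The vector $V$ has density proportional to $W^{1-m}$ on $\Delta_N$.*
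2. *The split vectors are independent. That of $S$ is Dirichlet with parameters $1+k_T$, where $T$ runs over the children of $S$.*
3. *Let $\Omega=S_0,S_1,\dots,S_d$ be the path to a basis simplex of volume $v$, and put $k_j=k_{S_j}$. For every integer $q\ge0$,*

$$\mathbb E\,v^q=\prod_{j=1}^d\frac{(1+k_j)_q}{(m+k_{j-1})_q}. \tag{6}$$

*Proof.* By Theorem 1 and eqn (3), the stationary distribution is proportional to

$$W\,d\lambda=W^{1-m}\,dV.$$

This proves the first assertion. Each $|S|$ is the product of the ratios $\lambda_T$ along the path to $S$. Hence $\lambda_T$ occurs in $W$ once for each split at or below $T$:

$$W=\prod_{T\ne\Omega}\lambda_T^{k_T}. \tag{7}$$

This proves the second assertion. Finally, $v=\lambda_{S_1}\cdots\lambda_{S_d}$ is a product of independent factors. The Dirichlet parameters at $S$ sum to $(m+1)+(k_S-1)=m+k_S$, which gives eqn (6). ■

**REMARK 2.** When $\Omega$ is not a simplex, Remark 1 and eqn (7) give the exact law in the same way. The prototype $x_1$ has density proportional to $\prod_T|T|^{k_T}$, the product being over the children of the root. It is independent of the remaining split vectors, whose law is as in Theorem 2.

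It is now possible to decide every case of Lemmon's Theorem 8.

**THEOREM 3.** *Fix any basis simplex of a multiresolution topology on $\Omega$. Its steady-state volume has the density (1) if and only if $\Omega$ is a simplex and either $m=1$ or $k=1$.*

*Proof.* In the stated cases $W^{1-m}=1$, so $V$ is uniform on $\Delta_N$. The part of $\Delta_N$ where $v_i>t$ is a copy of $\Delta_N$ scaled by $1-t$. Therefore

$$\Pr(v_i>t)=(1-t)^{N-1}, \tag{8}$$

and differentiation gives eqn (1).

Conversely, suppose that eqn (1) holds. Then $\Omega$ contains simplices of volume arbitrarily close to one. By compactness it contains a simplex of volume one, and so is itself a simplex. The moments of the density (1) are $q!/(N)_q$. Comparing ratios of consecutive moments with eqn (6) gives

$$\prod_{j=1}^d\frac{q+1+k_j}{q+m+k_{j-1}}=\frac{q+1}{q+N}.$$

This holds for all integers $q\ge0$, so it is an identity of rational functions. The right side has a pole at $q=-N$. Hence, for some $j$,

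$$mk+1=N=m+k_{j-1}\le m+k.$$

Thus $(m-1)(k-1)\le0$. ■

**REMARK 3.** The error in the original argument lies in the proof of Lemmon's Theorem 7. That proof carries a constant density across the bijection $x\mapsto V$ without its Jacobian. By eqn (3), the missing factor is proportional to $W^{1-m}$.

The weaker conclusion that the mean volumes are equal survives for some further topologies.

**COROLLARY 1.** *For a multiresolution topology on a simplex of dimension $m\ge2$, all basis simplices have steady-state mean volume $1/N$ if and only if all leaves of the tree have the same depth.*

*Proof.* If the depths agree, eqn (6) gives the same mean for every leaf. Conversely, suppose the means are equal. A simplex $T$ contains $1+mk_T$ leaves, so $\mathbb E|T|=(1+mk_T)/N$. For a child $T$ of $S$, Theorem 2 then gives

$$\frac{1+k_T}{m+k_S}=\frac{\mathbb E|T|}{\mathbb E|S|}=\frac{1+mk_T}{1+mk_S}.$$

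Cross-multiplying yields $(m-1)[k_S-1-(m+1)k_T]=0$. So $k_T$ is determined by $k_S$, and by induction it depends only on the depth of $T$. In particular, all leaves have the same depth. ■

### 4.3. Examples

The smallest counterexample on a triangle can be checked directly from Theorem 1. Let $x_1$ split a triangle of unit area into parts of areas $a,b,c$, and let $x_2$ split the first part. The pair $(x_1,x_2)$ is uniform on $A$. Integrating out $x_2$ gives $x_1$ a density proportional to $a$. The basis simplex of area $b$ therefore has density

$$6\int_0^{1-b}a\,da=3(1-b)^2,$$

with mean $1/4$. Equation (1) predicts $4(1-b)^3$, with mean $1/5$.

The means also fail on the unit square, which is Lemmon's observation space for $m=2$. Join $x_1=(s,t)$ to the corners, and let $x_2$ split the bottom triangle, of area $t/2$. Then $x_1$ has density $2t$. The six mean areas are $1/4,1/4,1/6,1/9,1/9,1/9$.

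Equal means do not rescue the predicted fluctuations. Split a triangle and then all three of its children, so that $N=9$. Equation (6) gives the mean $1/9$ and the second moment $1/42$. Equation (1) would give the second moment $1/45$.

The circles in Lemmon's Figure 2 do not conflict with these examples. They are described as averages over all simplices, and that average equals $1/N$ for every partition.

### 4.4. A Corrected Algorithm

The missing Jacobian can be cancelled by a Metropolis test. In step 3 of the algorithm, carry out the move from $x$ to $x'=x^{i\to y}$ only with probability

$$\min\{1,\,[W(x')/W(x)]^{m-1}\},$$

and otherwise keep $x$. When $m=1$ or $k=1$, this is the original algorithm.

**THEOREM 4.** *For every multiresolution topology on a simplex, the corrected algorithm has a unique stationary distribution. Under it, $V$ is uniform on $\Delta_N$ and the volume of every basis simplex has the density (1).*

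*Proof.* Put $w=W^{m-1}$, and give $x$ a density proportional to $w$. The measure (5) is now multiplied by $\min\{w(x),w(x')\}$, so it remains symmetric. Hence this density is stationary. The acceptance probability is bounded away from zero for moves within any one box, so the uniqueness proof of Theorem 1 applies. By eqn (3), $w\,dx=(m!)^k\,dV$. Thus $V$ is uniform, and eqn (8) follows as before. ■

The restriction to a simplex is unavoidable. The compactness argument in Theorem 3 rules out eqn (1) on every other polytope, whatever the algorithm.

## 5. NONUNIFORM OBSERVATION PROCESSES

Lemmon treats nonuniform observations through an approximate change of coordinates. The exchange of variables used above gives the stationary law of the original algorithm exactly.

**THEOREM 5.** *For any simplicial topology, the CS chain has a unique stationary distribution on $R$. Its density is proportional to $p(x_1)\cdots p(x_k)$.*

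*Proof.* With this density, the measure (5) is multiplied by $p(y)p(x_1)\cdots p(x_k)$, which is symmetric in $x_i$ and $y$. The uniqueness proof applies with Lebesgue measure replaced by $p(x_1)\cdots p(x_k)\,dx$, since this measure is positive on every box. ■

For $m=1$, the distribution function of $p$ preserves order and carries this law to the uniform one. The probability of each of the $N$ intervals therefore has exactly the density (1).

In every dimension, Theorem 5 says that the steady state is an independent sample conditioned to lie in $R$. This has a consequence for the natural way of starting the algorithm.

**COROLLARY 2.** *Let $\Omega$ be a simplex, and build the multiresolution topology by inserting $k$ independent observations in order. Given the resulting tree, the CS chain is stationary from the start. Without conditioning on the tree, its prototypes at each fixed time are distributed as $k$ independent observations.*

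*Proof.* The construction produces a given labeled tree exactly when each $x_S$ lies inside $S$. By Lemma 1, this is the event $x\in A$ for that tree. The conditional law of the initial ensemble is therefore the stationary law of Theorem 5. Averaging over the trees gives the second assertion. ■

## 6. SUMMARY

For uniform observations, the CS algorithm makes the ordered ensemble uniform, as Lemmon found. It does not in general make the simplex volumes uniform. For a multiresolution topology on a simplex, their density is proportional to $W^{1-m}$, and all moments of each volume are given by eqn (6).

The published density (1) holds only on an interval, or on a simplex with one interior prototype. On a simplex of dimension at least two, the mean volumes are equal exactly when all leaves have the same depth. One Metropolis test restores the full conclusion for every multiresolution topology on a simplex.
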